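# Sample complexity of data-driven semiglobal stabilization of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy samples are needed to guarantee stabilization of an unknown input-affine system with $n$ states on a ball of radius $R$. Only a bound on the derivatives of order $k+1$ of the drift and a degree bound on the polynomial input matrix are known. Sampling points may be placed freely, but the guarantee must hold for this whole class. We give an exact criterion for plants with a globally Lipschitz drift, a constant input matrix of rank $m<n$, a stabilizable linearization, and a non-tight derivative bound: the number of samples stays bounded as $R\to\infty$ if and only if the plant is approximately controllable in arbitrarily small time. In that case, local data and $2(n-m)+1$ suitably placed further samples suffice for every $R$. Otherwise, the number grows at least like $R^{k/(k+1)}$. The saving requires large transients. If the plant is also exponentially controllable and the overshoot is limited to a large constant factor, the exact order is $R^{(n-m)k/(k+1)}$. For strict-feedback plants with bounded perturbations and large $R$, an algorithm with at most $3n$ samples finds the sampling points by itself and guarantees steering into the ball of radius $1/R$.

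## 1. Introduction

A controller designed from measurements can only be trusted if the measurements rule out the systems that it would fail to stabilize. For linear systems, this can take fewer data than identification (van Waarde et al., 2020; Werner and Peherstorfer, 2022), although it remains hard for some systems if the input energy is limited (Tsiamis et al., 2022). For nonlinear systems, any such conclusion needs prior knowledge, for instance a set of basis functions (De Persis et al., 2023).

A bound on higher-order derivatives is a weaker prior. It leads to representations by Taylor polynomials (TPs), which have been used for system analysis (Martin and Allgöwer, 2024) and local stabilization (Guo et al., 2022). Martin et al. (2023a) infer one TP from data with Gaussian noise and give a sufficient sum-of-squares condition for global stabilization. They propose several TPs as a way to reduce conservatism. The survey of Martin et al. (2023b) expects that, as in the linear case, stabilization needs fewer data than identification.

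These works leave open how many samples, and how many TPs, a guarantee on a large region requires. Sample bounds for learned Lyapunov certificates (Boffi et al., 2021; Koochakzadeh and Makin, 2026) mainly concern the probability of a violation from a random initial state. Identification is expensive: a bump of height $R$ fits into a ball of radius of order $R^{1/(k+1)}$ without violating the derivative bound. Hence, even approximating the drift within $R$ on the ball of radius $R$ takes of order $R^{nk/(k+1)}$ samples.

We show that the cost of stabilization is governed by a different integer, the *defect* $d$ of the plant. For a linear plant, $d$ is the number of uncontrollable modes. If $d=0$ and the linearization is stabilizable, the number of samples is bounded independently of $R$ (Theorem 11). In general, the sampling points depend on the plant. For strict-feedback plants with bounded perturbations, they can be found from the data (Theorem 12).

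The further contributions concern plants with a globally Lipschitz drift, a constant input matrix of rank $m<n$, a stabilizable linearization, and a non-tight derivative bound. For them, $d=0$ is also necessary and is equivalent to small-time approximate controllability (Theorem 15). A bounded overshoot, a quadratic Lyapunov function, or a continuous static feedback each forces the number of samples to grow with $R$ (Theorem 16). Under exponential controllability, the exact order is $R^{(n-m)k/(k+1)}$ for a large constant overshoot factor. Without restrictions on the controller, it is $R^{dk/(k+1)}$ if the drift is odd up to a bounded term (Theorem 17). These are statements about information, and the construction for $d=0$ uses very large states and inputs.

The proofs combine several known ideas. The defect comes from the saturation technique of Jurdjevic and Kupka (1985) and Agrachev and Sarychev (2005) for known systems. Rapidly growing amplitudes were used by Chen and Hazan (2021) to identify linear systems despite noise. Our test is a noisy version of randomized polynomial identity testing, combined with the intersection–union principle (Berger, 1982). The observation that links them is that a Taylor remainder does not depend on where the TP is centred, whereas the drift can be arbitrarily large there. One sample can therefore verify a direction of fast motion on an arbitrarily large ball.

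Sections 2 and 3 give the notation and the setting. Section 4 introduces the test, and Section 5 the controller. Section 6 proves necessity and the exact orders. Section 7 discusses examples.

## 2. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $B^+$ for the pseudoinverse. Balls are closed and centred at the origin unless stated otherwise. When a subspace $\mathcal V\subseteq\mathbb R^n$ is under discussion, $\Pi$ is the orthogonal projector onto $\mathcal V^\perp$. The values at $x$ of the Lie algebra generated by the columns of a polynomial matrix $B$ form the subspace $\mathrm{Lie}_x(B)$.

We fix $k\ge1$ and put $s=k+1$. Positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the plant, the prior, the noise level, and the error probability, but never on $R$.

## 3. Problem formulation

Consider the plant
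$$\dot x=f(x)+B(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad m\le n,\tag{1}$$
with $f(0)=0$. A sample at $(x_i,u_i)$ is the vector $f(x_i)+B(x_i)u_i+\xi_i$. We adopt the prior of Martin et al. (2023a), with one common derivative bound.

**Assumption 1.** The drift is $s$ times continuously differentiable. All partial derivatives of order $s$ of its components are bounded in magnitude by a known $M>0$.

**Assumption 2.** The matrix $B$ is polynomial of degree at most a known $q\ge0$.

**Assumption 3.** Each $\xi_i$ is distributed as $\mathcal N(0,\sigma^2I)$, with known $\sigma$, independently of $(x_i,u_i)$ and of all earlier samples.

Let $\mathcal F$ be the set of all plants $(g,G)$ with $g(0)=0$ that satisfy Assumptions 1 and 2. We reserve $(f,B)$ for the true plant.

A *controller* is a causal rule that generates a locally integrable input from exact state measurements. It is *$R$-stabilizing* if the origin is Lyapunov stable and all solutions with $|x(0)|\le R$ converge to it. A *procedure* chooses its sampling points, possibly adaptively and at random, and then either returns a controller or abstains. Fix $\delta\in(0,1/2)$ and let $R\ge1$.

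**Definition 4.** A procedure is *valid* if, for every plant in $\mathcal F$, it returns a controller that is not $R$-stabilizing with probability at most $\delta$. The *sample complexity* $S(R)$ of $(f,B)$ is the least number of samples with which some valid procedure returns a controller at $(f,B)$ with probability at least $1-\delta$. It is infinite if there is no such procedure.

Thus, $S(R)$ is the size of the smallest informative experiment. The procedure may be suited to $(f,B)$, but it cannot rely on any property of $(f,B)$ that it has not verified. Note that $S(R)\ge1$, because $\mathcal F$ contains the unstabilizable plant $\dot x=0$.

## 4. Verification of TP predictions under Gaussian noise

Let $T_vg$ be the TP of order $k$ of $g$ at $v$. For every plant in $\mathcal F$, Taylor's theorem gives
$$|g(v+x)-T_vg(x)|\le\bar M|x|^s,\qquad \bar M=n^{(s+1)/2}M/s!,\tag{2}$$
for all $v$ and $x$.

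A *prediction* about a plant $(g,G)$ is a statement
$$\sup_{\mathcal E}|h|\le\tau,\qquad h(x,u)=\Pi\big(g(x)+G(x)u\big)-\hat h(x,u).$$
Here the orthogonal projector $\Pi$, the function $\hat h$, and the tolerance $\tau>0$ are given. The set $\mathcal E$ is an ellipsoid in $\mathbb R^{n+m}$ or in $\mathbb R^n\times\{0\}$. Put
$$\bar k=\max\{k,q+1\},\qquad \gamma=\frac18\Big(\frac{\delta}{8(n+m)}\Big)^{\bar k}.$$
The prediction is *testable with $N$ samples* if two conditions hold:

- For every plant in $\mathcal F$, the function $h$ is within $\gamma\tau$ on $\mathcal E$ of a polynomial of degree at most $\bar k$.
- The mean $\bar\xi$ of $N$ noise vectors satisfies $\mathbb P(|\bar\xi|>\gamma\tau)\le\delta/2$.

The *test* draws one point $X$ uniformly from $\mathcal E$ and samples it $N$ times. It accepts if the observed residual $h(X)+\Pi\bar\xi$ has norm at most $2\gamma\tau$.

**Lemma 5.** A testable prediction that is false is accepted with probability at most $\delta$. If $\sup_{\mathcal E}|h|\le\gamma\tau$, it is accepted whenever $|\bar\xi|\le\gamma\tau$.

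*Proof.* The second claim is the triangle inequality. For the first, we use the inequality of Brudnyi and Ganzburg (1973). For a real polynomial $p$ of degree at most $\bar k$, a convex body $\mathcal E\subset\mathbb R^l$, and a subset $\omega\subseteq\mathcal E$ of positive measure, it states that
$$\sup_{\mathcal E}|p|\le\Big(\frac{4l\operatorname{vol}\mathcal E}{\operatorname{vol}\omega}\Big)^{\bar k}\sup_\omega|p|.$$
It extends to vector polynomials by taking the component along a value of maximal norm.

Let $p$ approximate $h$ within $\gamma\tau$. If the prediction is false, then $\sup|p|>7\tau/8$. By the inequality, the set where $|p|\le8\gamma\sup|p|$ has probability at most $\delta/2$. Hence, with probability at least $1-\delta$, the residual exceeds $7\gamma\tau-\gamma\tau-\gamma\tau>2\gamma\tau$. ∎

All our procedures have the same form. They fix finitely many testable predictions and a controller that works for every plant in $\mathcal F$ satisfying them. They return this controller if all tests accept. Such a procedure is valid: if the controller fails for a plant, some prediction is false for that plant, and its test accepts with probability at most $\delta$.

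We first apply this near the equilibrium.

**Lemma 6.** Let $(Df(0),B(0))$ be stabilizable. There are a gain $K$, a radius $r\in(0,1]$, and a prediction, testable with some number $S_0$ of samples, with the following properties. For every plant in $\mathcal F$ satisfying the prediction, $u=Kx$ is $r$-stabilizing, and solutions with $|x(0)|\le r$ stay in the unit ball. The true plant passes the test with probability at least $1-\delta/3$.

*Proof.* Choose $K$ such that $Df(0)+B(0)K$ is Hurwitz. Take $h=g+Gu-f-Bu$ on the ball of radius $r_1$ in $\mathbb R^{n+m}$, with $\tau=\epsilon r_1$. Given $\epsilon$, choose $r_1$ so small that $2\bar Mr_1^s\le\gamma\tau$.

By (2), $|h(z)-p(z)|\le2\bar M|z|^s$ for a polynomial $p$ of degree at most $\bar k$ with $p(0)=0$. If the prediction holds, then $\sup|p|\le2\epsilon r_1$. Scaling and the equivalence of norms on polynomials give $|h(z)|\le C\epsilon|z|$ on the ball, with $C$ independent of $\epsilon$ and $r_1$.

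For small $\epsilon$, a quadratic Lyapunov function of the linearization therefore decreases on one neighbourhood of the origin for all these plants. This yields $r$. Since $h=0$ for the true plant, it remains to choose $S_0$ with $\mathbb P(|\bar\xi|>\gamma\tau)\le\delta/3$. ∎

## 5. Data-driven stabilization from a bounded number of samples

### 5.1 Fast directions and the defect

If the state can be moved quickly along a subspace, it can be taken to places where the drift is large. The drift may then supply further directions of fast motion.

**Definition 7.** A unit vector $e\in\mathcal V^\perp$ is a *fast direction* of the subspace $\mathcal V$ if there are $v_l\in\mathcal V$ and $\lambda_l\to\infty$ such that
$$\Pi f(v_l+x)/\lambda_l\to e$$
uniformly for $x$ in bounded sets.

Suppose that $0$ lies in the convex hull of the fast directions of $\mathcal V$. Choose a minimal set $e_1,\dots,e_p$ of them with this property. These vectors are affinely independent, and a combination of them with positive weights vanishes. Their nonnegative combinations therefore fill a subspace of dimension $p-1\ge1$, which we add to $\mathcal V$.

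We start from
$$\mathcal V_0=\bigcap_{x\in\mathbb R^n}\mathrm{Lie}_x(B),$$
which equals $\operatorname{im}B$ for constant $B$, and repeat this step as long as possible. The resulting subspace is $\mathcal V^*$, and the *defect* is
$$d=n-\dim\mathcal V^*.$$

The result does not depend on the choices made. Indeed, let $\mathcal W\supseteq\mathcal V$ admit no further step. The nonzero projections of $e_1,\dots,e_p$ onto $\mathcal W^\perp$ would, after normalization, be fast directions of $\mathcal W$ with $0$ in their convex hull. Hence all $e_i$ lie in $\mathcal W$.

### 5.2 Semiglobal stabilization

Let $\mathcal G\subseteq\mathcal F$ and $L\ge1$. We call $\mathcal V$ *$L$-steerable for $\mathcal G$* if each $a\in\mathcal V$ with $|a|\le L$ has a controller, called the *shift by $a$*, with the following property. For every plant in $\mathcal G$ and every $|x_0|\le L$, it stops after time at most $1/L$ within distance $1/L$ of $x_0+a$. Our shifts use piecewise constant inputs and finitely many state measurements.

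For a polynomial matrix $\hat B$ of degree at most $q$, consider the prediction
$$|g(x)+(G(x)-\hat B(x))u|\le\tau_0\quad\text{for }|x|^2+|u|^2/U^2\le1,\tag{3}$$
where $\gamma\tau_0\ge\bar M$. By (2), it meets the first condition for testability.

The prediction gives $|g|\le\tau_0$ on the unit ball and $\|G-\hat B\|\le4\tau_0/U$ on the ball of radius $1/2$. By (2) and the equivalence of norms on polynomials, there is $\kappa=\kappa(n,k,q)$ such that, for all $x$,
$$|g(x)|\le\kappa\tau_0(1+|x|)^s,\qquad \|G(x)-\hat B(x)\|\le\frac{\kappa\tau_0}{U}(1+|x|)^q.\tag{4}$$

**Lemma 8.** Fix $L$, $\tau_0$ and $\hat B$. For large $U$, the subspace $\bigcap_x\mathrm{Lie}_x(\hat B)$ is $L$-steerable for the plants satisfying (3). For constant $\hat B$, it suffices that
$$U\ge2\kappa\tau_0\|\hat B^+\|L^2(2L+2)^q,\tag{5}$$
and the state then stays within $1/L$ of the segment from $x_0$ to $x_0+a$.

*Proof.* By the orbit theorem (Sussmann, 1973), the reachable sets of $\dot x=\hat B(x)u$ under piecewise constant inputs partition $\mathbb R^n$ into immersed manifolds whose tangent spaces contain $\mathrm{Lie}_x(\hat B)$. The constant field $a$ is tangent to all of them. Each line in direction $a$ thus lies locally, and by connectedness entirely, in one of them. Hence some piecewise constant $\bar u$ on $[0,1]$ takes $x_0$ to $x_0+a$.

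Apply $u(t)=\bar u(t/\epsilon)/\epsilon$ with $\epsilon\le1/L$. In rescaled time, the plant is
$$x'=\hat B(x)\bar u+\epsilon g(x)+(G(x)-\hat B(x))\bar u.$$
By (4), the last two terms are uniformly small on bounded sets when $\epsilon$ and $1/U$ are small. By Gronwall's inequality, the same $\bar u$ then achieves accuracy $1/L$ for all nearby pairs $(x_0,a)$. Compactness leaves finitely many inputs, and hence one choice of $\epsilon$ and $U$.

For constant $\hat B$, take $\bar u=\hat B^+a$. As long as $|x|\le2L+1$, the third term is at most $1/(2L)$ by (5). The second is smaller than $1/(2L)$ for small $\epsilon$. ∎

The next lemma passes from one subspace to a larger one, $\mathcal V\subset\mathcal V'$. Let $v_1,\dots,v_p\in\mathcal V$, $w_1,\dots,w_p\in\Pi\mathcal V'$, and $\beta\ge1$. Suppose that every $b\in\Pi\mathcal V'$ can be written as
$$b=\sum_i t_iw_i,\qquad t_i\ge0,\qquad\sum_it_i|w_i|\le\beta|b|.$$
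For given $L$, put $\rho=(\beta+5)L$ and $\theta=1/(2\beta L^2)$. We use the predictions
$$|\Pi g(v_i+x)-w_i|\le\theta|w_i|\quad\text{for }|x|\le\rho,\quad i=1,\dots,p.\tag{6}$$
Put $\bar v=\max_i|v_i|$ and $F=\kappa\tau_0(1+\bar v+\rho)^s$. By (4), $|g|\le F$ on the balls in (6).

**Lemma 9.** Let all plants in $\mathcal G$ satisfy (3) and (6), and let
$$\theta|w_i|\ge1\ \text{ for all } i,\qquad L'\ge2(\bar v+\rho)+2L(p+F+1).\tag{7}$$
If $\mathcal V$ is $L'$-steerable for $\mathcal G$, then $\mathcal V'$ is $L$-steerable for $\mathcal G$.

*Proof.* Let $a\in\mathcal V'$ and $|a|,|x_0|\le L$. Write $\Pi a=\sum t_iw_i$ as above, so that $\sum t_i\le\theta\beta L=1/(2L)$. Divide each $t_i$ into $\lceil Ft_i\rceil$ equal pieces. There are at most $p+F$ pieces, each of length at most $1/F$.

For each piece of $t_i$, measure $x$, shift by $v_i-(I-\Pi)x\in\mathcal V$, and then apply $u=0$ for the length of the piece. After the last piece, shift by $(I-\Pi)(x_0+a-x)$. By (7), the errors of all shifts sum to at most $1/(2L)$, and so do their durations.

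We check by induction over the pieces that the predictions and the shifts remain applicable. During a piece of $t_i$, as long as $|x-v_i|\le\rho$, the state moves by at most $1$. Thus $|(I-\Pi)x-v_i|\le2$. By (6), $\Pi x$ differs from $\Pi x_0$ plus the completed part of $\sum t_iw_i$ by at most
$$\frac1{2L}+\theta\sum_it_i|w_i|\le\frac1L.\tag{8}$$
Consequently, $|x-v_i|\le2+L+\beta L+1<\rho$, so the state does not leave the ball of the prediction. Each shift starts at a state of norm at most $\bar v+\rho$ and has length at most $2(\bar v+\rho)\le L'$. It is therefore available.

The final deviation from $x_0+a$ is the accumulated error of $\Pi x$ plus the error of the last shift. The bound (8) includes both. The total duration is at most $1/L$. ∎

**Proposition 10.** Let $(f,B)\in\mathcal F$ and $L\ge1$. There are at most $1+2(\dim\mathcal V^*-\dim\mathcal V_0)$ predictions, each testable with one sample, such that $\mathcal V^*$ is $L$-steerable for the plants satisfying them. The true plant satisfies them and passes all tests with probability at least $1-\delta/3$.

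*Proof.* Let $\mathcal V_0\subset\dots\subset\mathcal V_J=\mathcal V^*$ be constructed as in Section 5.1. Choose $\nu$ such that one noise vector exceeds $\nu$ in norm with probability at most $\delta/(6n+3)$. Put $\hat B=B$ and choose $\tau_0$ with
$$\gamma\tau_0\ge\max\Big\{\nu,\ \bar M,\ \sup_{|x|\le1}|f(x)|\Big\}.$$

Set $L_J=L$ and treat the steps in the order $j=J,\dots,1$. The fast directions $e_i$ of step $j$ determine a constant $\beta$. Together with $L_j$, it determines $\rho$ and $\theta$. By Definition 7, we can choose $v_i\in\mathcal V_{j-1}$ and $w_i=\lambda_ie_i$ such that
$$\gamma\theta\lambda_i\ge\max\{1,\nu,\bar M\rho^s\},\qquad\sup_{|x|\le\rho}|\Pi f(v_i+x)-w_i|\le\gamma\theta\lambda_i.$$
Because (2) does not depend on the centre, the first inequality makes (6) testable with one sample. Let $L_{j-1}$ be a number $L'$ satisfying (7). Finally, choose $U$ for $L_0$ by Lemma 8.

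Lemmas 8 and 9 now give the steerability. A step with $p$ predictions adds $p-1\ge p/2$ dimensions, which gives their number. By Lemma 5, the true plant passes all tests whenever the at most $2n+1$ noise vectors have norm at most $\nu$. ∎

**Theorem 11.** Let $(f,B)\in\mathcal F$ have defect $d=0$ and a stabilizable linearization. Then, for every $R\ge1$,
$$S(R)\le S_0+2(n-\dim\mathcal V_0)+1,$$
where the number $S_0$ from Lemma 6 does not depend on $R$.

*Proof.* Use the predictions of Lemma 6 and of Proposition 10 with $L=\max\{R,1/r\}$. If $|x(0)|\le r$, the controller applies $u=Kx$. Otherwise, it first shifts by $-x(0)$, which ends in the ball of radius $r$, and then applies $u=Kx$. This controller is $R$-stabilizing for all plants satisfying the predictions, so the procedure is valid. The true plant passes all tests with probability at least $1-2\delta/3$. ∎

The number of additional samples depends on none of $R$, $k$, $M$, $\sigma$ and $\delta$. These quantities only affect where the samples are taken.

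### 5.3 Finding the sampling points from data

For a constant $B$ of rank $m$ and a matrix $A$, let $\mathcal W_j=\operatorname{im}[B,\dots,A^jB]$, and let $\Pi_j$ project orthogonally onto $\mathcal W_j^\perp$. We call the plant *nearly triangular* if, for some $A$ with $(A,B)$ controllable and for every $j\ge0$,
$$\sup_{x\in\mathbb R^n,\ w\in\mathcal W_j}|\Pi_j(f(x+w)-f(x)-Aw)|<\infty.\tag{9}$$
This includes controllable linear systems with any bounded nonlinearity. It also includes the strict-feedback systems $\dot x_i=x_{i+1}+\varphi_i(x_1,\dots,x_i)$, $x_{n+1}=u$, with any bounded perturbation and in any linear coordinates.

**Theorem 12.** There is a procedure that depends only on $n,m,k,q,M,\sigma,\delta,R$, uses at most $3n$ samples, and has the following properties.

1. For every plant in $\mathcal F$, with probability at most $\delta$ it returns a controller that fails to steer the ball of radius $R$ into the ball of radius $1/R$.
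2. For every nearly triangular plant in $\mathcal F$, the probability that it returns a controller tends to one as $R\to\infty$.

*Proof.* **The procedure.** Put
$$L_n=R,\quad H_j=L_j^{s+3},\quad L_{j-1}=H_j^{s+2},\quad U=L_0^{q+4},\quad\tau_0=R.$$
Sample at $x=0$ with $u$ equal to $U$ times each standard basis vector. Divide the results by $U$ to obtain the columns of $\hat B$, and abstain unless $\hat B$ has rank $m$. Let the columns of $E_0$ be an orthonormal basis of $\hat{\mathcal V}_0=\operatorname{im}\hat B$.

For $j=1,2,\dots$, as long as $\hat{\mathcal V}_{j-1}\ne\mathbb R^n$, proceed as follows.

- Sample with $u=0$ at $H_j$ times each column of $E_{j-1}$. Apply the projector $\hat\Pi_{j-1}$ onto $\hat{\mathcal V}_{j-1}^\perp$ to the results, and collect them in a matrix $Y$.
- Keep the singular triples $Yz_i=\varsigma_ie_i$ with $\varsigma_i\ge\sqrt{H_j}$. Abstain if there are none.
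- Let $E_j$ have the columns $e_i$, and put $\hat{\mathcal V}_j=\hat{\mathcal V}_{j-1}\oplus\operatorname{im}E_j$.
- Form the predictions (6) for the pairs $(v,w)=\pm(H_jE_{j-1}z_i,\varsigma_ie_i)$, with $L=L_j$ and $\beta=\sqrt n$.

Add the prediction (3). Abstain unless (5) holds for $L_0$, (7) holds with $L'=L_{j-1}$ at each step, and (2) and the noise level make all predictions testable with one sample. Run the tests on fresh samples. If all accept, return the shift by $-x(0)$.

The number of samples is at most $m+(n-1)+2(n-m)+1\le3n$. The first claim follows from Lemmas 5, 8 and 9, conditionally on the samples taken before the tests.

**Success.** Fix any bound on the norms of the noise vectors. It suffices to show that the procedure returns a controller for all large $R$ whenever this bound holds. The constants below may depend on it.

We show by induction that
$$\|\hat\Pi_{j-1}-\Pi_{j-1}\|=O(H_j^{-s}).\tag{10}$$
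For $j=1$, this follows from $\hat B=B+O(1/U)$.

Assume (10), and write $H=H_j$ and $\Pi=\Pi_{j-1}$. For a unit vector $z\in\hat{\mathcal V}_{j-1}$, we have $H\Pi z=O(1)$. Apply (9) with $w=H(I-\Pi)z$, and use (10) and $|f(x)|=O((1+|x|)^s)$. For $|x|\le H$, this gives
$$\hat\Pi_{j-1}f(Hz+x)=H\,\Pi A(I-\Pi)z+O((1+|x|)^s).\tag{11}$$
With $\hat\Pi_{-1}=\Pi_{-1}=I$, we have $E_{j-1}E_{j-1}^T=\hat\Pi_{j-2}-\hat\Pi_{j-1}$. Therefore
$$YE_{j-1}^T=H\,\Pi_{j-1}A(\Pi_{j-2}-\Pi_{j-1})+O(1).$$

The matrix multiplying $H$ is fixed. Its range is $\mathcal W_j\cap\mathcal W_{j-1}^\perp$, which is nonzero by controllability. A perturbation of size $O(1/H)$ changes the singular values of a fixed matrix, and the singular subspace belonging to its nonzero ones, by $O(1/H)$. Hence the retained $\varsigma_i$ are of order $H$, and $\operatorname{im}E_j$ is within $O(1/H)$ of that range. Since $H_j\ge H_{j+1}^s$, this proves (10) for $j+1$.

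It remains to compare orders of magnitude.

- In (6), the tolerance is of order $H_j/L_j^2=L_j^{s+1}$. The Taylor remainder is $O(L_j^s)$, and by (11) so is the residual.
- In (3), the tolerance is $R$, while the remainder and the residual are $O(1)$.
- The lower bound on $L'$ in (7) is $O(L_jRH_j^s)=o(L_{j-1})$.
- The right-hand side of (5) is $O(RL_0^{q+2})=o(U)$.

Thus, all checks and tests succeed for large $R$. ∎

Switching afterwards to any $1/R$-stabilizing local feedback gives an $R$-stabilizing controller.

## 6. Necessity and exact sample complexity

The results of this section concern the following plants.

**Assumption 13.** The plant $(f,B)\in\mathcal F$ has a stabilizable linearization, $B$ is constant of rank $m<n$, and $f$ is globally Lipschitz with constant $\Lambda$. Moreover, $f$ satisfies Assumption 1 with some bound $M'<M$.

This restricts only the true plant. Validity is still required on all of $\mathcal F$. The lower bounds below do not use the noise and also hold for exact samples.

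### 6.1 Characterization of bounded sample complexity

**Lemma 14.** Let $(g_1,B),\dots,(g_N,B)\in\mathcal F$ be plants for which no controller of the required type exists. Suppose that $g_i=f$ outside a set $\mathcal U_i$, and that each state lies in at most $\mu$ of these sets. Then the sample complexity is at least $(1-2\delta)N/\mu$.

*Proof.* Run a procedure with $S$ samples on $(f,B)$. For some $i$, it samples in $\mathcal U_i$ with probability at most $\mu S/N$. Outside this event, the run on $(g_i,B)$ with the same noise and randomization is identical. Every controller returned for $(g_i,B)$ fails. Hence $\delta\ge1-\delta-\mu S/N$. ∎

A plant is *small-time approximately controllable* if, for all $x_0,x_1$ and $\epsilon>0$, some input takes $x_0$ to within $\epsilon$ of $x_1$ in time at most $\epsilon$.

**Theorem 15.** Under Assumption 13, the following are equivalent:

1. $\sup_{R\ge1}S(R)<\infty$;
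2. $d=0$;
3. the plant is small-time approximately controllable.

If they hold, then $S(R)\le S_0+2(n-m)+1$. Otherwise, $S(R)\ge cR^{k/(k+1)}$ for all $R\ge1$.

*Proof.* If $d=0$, Theorem 11 gives the first statement and the upper bound, and Proposition 10 gives the third. Let now $d\ge1$, $\mathcal V=\mathcal V^*$, and $y=\Pi x$. Since $\Pi B=0$, we have $\dot y=\Pi f(x)$ for every input.

**A function that cannot decrease quickly.** As $f$ is Lipschitz, the fast directions of $\mathcal V$ are exactly the limit points of $\Pi f(v)/|\Pi f(v)|$ for $v\in\mathcal V$ with $|\Pi f(v)|\to\infty$. They form a compact, possibly empty, set whose convex hull does not contain $0$. Hence there are a unit vector $\ell\in\mathcal V^\perp$ and $\varepsilon\in(0,1/2]$ with $\ell^Te\ge2\varepsilon$ for all fast directions $e$.

It follows that $\ell^T\Pi f(v)\ge\varepsilon|\Pi f(v)|$ whenever $v\in\mathcal V$ and $|\Pi f(v)|$ is large. Together with the Lipschitz bound, this yields
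$$\eta^T\Pi f(x)\ge-C-2\Lambda|y|\quad\text{for all }x\text{ and all }|\eta-\ell|\le\varepsilon.\tag{12}$$
Define
$$\varrho=\sqrt{R^2+|y|^2},\qquad\psi=\ell^Ty/\varrho.$$
Then $\nabla\psi=\eta/\varrho$ with $\eta=\ell-\psi y/\varrho$. By (12), there is $C_1>0$, independent of $R$, such that
$$\dot\psi\ge-C_1\quad\text{whenever }0\le\psi\le\varepsilon.$$
We have $\psi=1/\sqrt2>\varepsilon$ at $x=R\ell$ and $\psi=0$ at the origin. Reaching the neighbourhood $\{\psi<\varepsilon/2\}$ of the origin from $R\ell$ therefore takes time at least $\varepsilon/(2C_1)$. Thus the third statement fails.

**Hidden barriers.** Let $\chi$ be smooth, supported in $(-1,1)$, with $\chi(0)=1$. For $\vartheta\in[\varepsilon/2,\varepsilon]$ and $0<\Delta<\varepsilon/2$, put
$$g_\vartheta=f+h,\qquad h=4C_1\varrho\,\chi\Big(\frac{\psi-\vartheta}{\Delta}\Big)\ell.$$
Then $h(0)=0$. On the level set $\psi=\vartheta$, we have $\eta^T\ell\ge1/2$. The plant $(g_\vartheta,B)$ therefore satisfies $\dot\psi\ge C_1>0$ there, for every input. No solution from $R\ell$ crosses this level set, so no $R$-stabilizing controller exists.

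The functions $\varrho$ and $\psi$ are smooth and homogeneous in $(R,y)\ne0$, of degrees one and zero. Their derivatives of order $j$ are thus $O(\varrho^{1-j})$ and $O(\varrho^{-j})$. Consequently, the derivatives of order $s$ of $h$ are bounded by
$$C\varrho^{1-s}\Delta^{-s}\le CR^{-k}\Delta^{-s}.$$
This is at most $M-M'$ for $\Delta=C_2R^{-k/s}$ with a large constant $C_2$. Then $(g_\vartheta,B)\in\mathcal F$.

For large $R$, levels $\vartheta$ spaced by $2\Delta$ give at least $cR^{k/s}$ such plants, which differ from $f$ on disjoint sets. Lemma 14 proves the lower bound. For bounded $R$, it follows from $S(R)\ge1$. ∎

### 6.2 The cost of restricting the controller

We define three variants of $S(R)$ by adding a requirement to $R$-stabilization in Definition 4.

- For $S_{\rm ov}(R,H)$ with $H\ge R$, all solutions with $|x(0)|\le R$ must satisfy $|x(t)|\le H$.
- For $S_{\rm quad}(R)$, the procedure must return a feedback $u(x)$ and a matrix $P\succ0$ such that $x^TPx$ has a negative derivative in closed loop at all $0<|x|\le R$.
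- For $S_{\rm cont}(R)$, the controller must be a continuous static state feedback.

**Theorem 16.** Under Assumption 13, there is $c>0$ such that, for all $H\ge R\ge1$,
$$S_{\rm ov}(R,H)\ge c\Big(\frac{R}{H^{1/(k+1)}}\Big)^{n-m},\qquad S_{\rm quad}(R)\ge cR^{\frac{(n-m)k}{k+1}},\qquad S_{\rm cont}(R)\ge cR^{\frac k{k+1}}.$$

*Proof.* All three quantities are at least one. We may therefore assume in each case that $R/\Delta$ is large, for the $\Delta$ chosen below.

**Overshoot.** Let $\mathcal V=\operatorname{im}B$ and $y=\Pi x$. Then $|\Pi f(x)|<F:=(\Lambda+1)H$ for $|x|\le H$. Let $\phi:\mathcal V^\perp\to\mathcal V^\perp$ be smooth and supported in $|z|<2$, with $\phi(z)=z$ for $|z|\le1$. Choose $4\Delta$-separated points $y_i\in\mathcal V^\perp$ with $R/2\le|y_i|\le R$, and put
$$g_i(x)=f(x)-F\phi\big((y-y_i)/\Delta\big).\tag{13}$$
For $\Delta=CF^{1/s}$ with large $C$, these plants lie in $\mathcal F$.

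On $|y-y_i|=\Delta$, the velocity $\dot y$ points strictly inwards as long as $|x|\le H$. A solution from $y_i$ that respects the overshoot bound thus cannot approach the origin. There are at least $c(R/\Delta)^{n-m}$ points $y_i$, and the perturbations have disjoint supports. Lemma 14 applies.

**Removing the drift on a set.** The derivatives of $f$ of orders $1,\dots,s$ are bounded. Indeed, the TPs of order $k-1$ of $Df$ are uniformly bounded on unit balls around their centres, and hence so are their coefficients.

For a set $Z$ in the ball of radius $R$, mollification gives a smooth $\chi$ with values in $[0,1]$ that equals one on $Z$, vanishes outside the $\Delta$-neighbourhood of $Z$, and has derivatives of order $j$ of size $O(\Delta^{-j})$. The partial derivatives of order $s$ of $g_Z=(1-\chi)f$ are bounded by
$$M'+C(\Delta^{-1}+R\Delta^{-s}).$$
For $\Delta=CR^{1/s}$ with large $C$, we obtain $(g_Z,B)\in\mathcal F$ with $g_Z=0$ on $Z$.

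**Quadratic Lyapunov functions.** Choose $3\Delta$-separated points $y_i\in\mathbb R^{n-m}$ with $0<|y_i|\le R/n$. Let $Z_i$ consist of all $|x|\le R$ with $x_I=y_i$ for some set $I$ of $n-m$ coordinates.

For any $P\succ0$, select a minor of largest modulus in a basis matrix of $\ker B^TP$. By Cramer's rule, this subspace is a graph over the corresponding coordinates, with coefficients of modulus at most one. It therefore meets $Z_i$ in some $x\ne0$. There, $x^TP(g_{Z_i}(x)+Bu)=0$ for all $u$, so the required pair $(u,P)$ does not exist. Lemma 14 applies with $N\ge c(R/\Delta)^{n-m}$ and $\mu=\binom nm$.

**Continuous feedback.** Let the $Z_i$ be spheres with $3\Delta$-separated radii in $[R/2,R]$. Suppose that a continuous feedback is $R$-stabilizing for $(g_{Z_i},B)$. The origin is then the only equilibrium in the ball of radius $R$. An asymptotically stable equilibrium has index $(-1)^n$ (Krasnoselskii and Zabreiko, 1984), so the closed-loop field has this degree on $Z_i$.

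However, its values on $Z_i$ lie in the proper subspace $\operatorname{im}B$, so its degree is zero. This contradiction shows that Lemma 14 applies with $N\ge cR/\Delta$ and $\mu=1$. ∎

In particular, a bounded number of samples forces transients of order at least $R^{k+1}$. The bound on $S_{\rm quad}$ holds for every synthesis with a quadratic Lyapunov function, however many TPs it combines.

### 6.3 Exact orders

We call the plant *exponentially controllable* if there are $T>0$ and $C_0\ge1$ such that every $x_0$ has an input with
$$|x(t)|\le C_0|x_0|\ \text{ on }[0,T],\qquad|x(T)|\le|x_0|/4.\tag{14}$$
Every globally exponentially stabilizable plant has this property.

**Theorem 17.** Let Assumption 13 and (14) hold.

1. For every constant $C_*\ge4C_0+4$,
$$S_{\rm ov}(R,C_*R)=\Theta\big(R^{(n-m)k/(k+1)}\big).$$
2. We have $S(R)=O(R^{dk/(k+1)})$. If $f(x)+f(-x)$ is bounded, then
$$S(R)=\Theta\big(R^{dk/(k+1)}\big).$$

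*Proof.* For $d=0$, the second claim follows from Theorem 11. We assume $d\ge1$ when proving it.

**Lower bounds.** The first is contained in Theorem 16. If $f(x)+f(-x)$ is bounded, fast directions occur in opposite pairs. Hence $\mathcal V=\mathcal V^*$ has none, and $\Pi f$ is bounded on it. Thus $|\Pi f(x)|<F:=CR$ at all states with $|\Pi x|\le2R$. With this subspace and this $F$, the plants (13) trap the state without any overshoot restriction. Lemma 14 gives $S(R)\ge c(R/R^{1/s})^d$.

**Predictions.** For the upper bounds, let $\mathcal V$ be $\operatorname{im}B$ or $\mathcal V^*$, respectively, and let $d'\ge1$ be its codimension. Write $x=y+v$ with $y=\Pi x$. Take $r$ from Lemma 6. For each scale
$$\rho=2^jr,\qquad1\le j\le\lceil\log_2(R/r)\rceil,$$
we steer the ball of radius $\rho$ into the ball of radius $\rho/2$. Fix $\epsilon>0$ with
$$\big(2+(3\Lambda+1)T\big)e^{\Lambda T}\epsilon\le1/8.$$

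Let $\mathcal N$ be an $\epsilon\rho$-net of the ball of radius $C_0\rho$ in $\mathcal V$, with cardinality independent of $\rho$. Consider the union of $d'$-dimensional slices
$$Z=\{y+v:\ y\in\mathcal V^\perp,\ |y|\le(C_0+1)\rho,\ v\in\mathcal N\}.$$
Put $\Delta=\epsilon'\min\{\rho,\rho^{1/s}\}$, where $0<\epsilon'\le\epsilon$ and $2\bar M(2\epsilon')^s\le\gamma\epsilon$. Cover the $\Delta$-neighbourhood of $Z$ by $O(2^{jd'k/s})$ balls of radius $2\Delta$. On each ball, predict $|g-f|\le\epsilon\rho$. By (2), the first condition for testability holds.

Use $N_0$ samples per test. The probability that some averaged noise vector exceeds its threshold $\gamma\epsilon\rho$ is at most
$$\sum_{j\ge1}C2^{jd'}\exp(-cN_04^j).$$
This is at most $\delta/3$ for an $N_0$ independent of $R$. Hence all these predictions are testable, and the true plant passes them with probability at least $1-\delta/3$. They use $O(R^{d'k/s})$ samples.

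**Controller.** At scale $\rho$, take a finite $\epsilon\rho$-net of the ball of radius $\rho$. For each of its points, fix a trajectory $\bar x=\bar y+\bar v$ of $(f,B)$ satisfying (14). The controller selects the net point nearest to the current state. Since $\operatorname{im}B\subseteq\mathcal V$, we have $\dot{\bar y}=\Pi f(\bar x)$.

Divide $[0,T]$ into pieces so short that $\bar v$ varies by at most $\epsilon\rho$ on each. Require also that a solution with $u=0$ moves by less than $\Delta/2$ during a piece while it is in the $\Delta$-neighbourhood of $Z$. The predictions bound its speed there.

Before each piece, shift $v$ to the point of $\mathcal N$ nearest to the current value of $\bar v$. During the piece, apply $u=0$. The clock of $\bar x$ is stopped during shifts. At the end, shift $v$ to zero.

Over all scales, the number and the range of these shifts are bounded in advance. Choose $L$ so large that all of them are available and that their errors at each scale sum to at most $\Delta/2$. At most $2n+1$ further samples verify that $\mathcal V$ is $L$-steerable. For $\mathcal V^*$ this is Proposition 10, and for $\operatorname{im}B$ only its prediction (3) is needed.

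Consider any plant satisfying the predictions. During the pieces, as long as $|y|\le(C_0+1)\rho$, its state is within $\Delta$ of $Z$ and $|v-\bar v|\le3\epsilon\rho$. Therefore
$$|\dot y-\dot{\bar y}|\le\Lambda|y-\bar y|+(3\Lambda+1)\epsilon\rho.$$
The initial error and the shift errors total at most $2\epsilon\rho$. Gronwall's inequality gives $|y-\bar y|\le\rho/8$, so the bound on $|y|$ is never reached. The final state has norm at most $\rho/4+\rho/8+\Delta/2\le\rho/2$.

The controller runs through the scales in decreasing order and then applies $u=Kx$, verified by Lemma 6. If $|x(0)|\le r$, it applies $u=Kx$ from the start. The true plant passes all three groups of tests with probability at least $1-\delta$.

For $\mathcal V=\operatorname{im}B$, the shifts follow segments up to $1/L$ by Lemma 8. The state at scale $\rho\le2R$ then has norm at most $(2C_0+2)\rho\le C_*R$, and the local phase stays in the unit ball. ∎

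## 7. Examples

Consider the inverted pendulum of Martin et al. (2023a),
$$\dot x_1=x_2,\qquad\dot x_2=c_1\sin x_1+c_2u,\qquad c_1,c_2>0,$$
with $M>c_1$. In contrast to that paper, the guarantee may not rely on the structure of these equations.

The subspace $\mathcal V_0$ is the $x_2$-axis. Near the centres $(0,\pm H)$, the first component of the drift is $\pm H$ plus a term that does not depend on $H$. Thus $(\pm1,0)$ are fast directions and $d=0$. Local data and three further samples suffice for every $R$. In Lemma 9, we have $\beta=1$, $\rho=6R$ and $\theta=1/(2R^2)$ for large $R$, so $H$ can be taken of order $R^{k+3}$. By Theorem 16, no method with a bounded number of samples can keep the transients below the order $R^{k+1}$.

Next, consider a chain of $N$ such pendula, coupled by linear springs and actuated at one end, again with $M>c_1$. This is a controllable linear system with a bounded nonlinearity, and its linearization is controllable. Local data and $4N-1$ further samples suffice for every $R$, and Theorem 12 applies. In contrast, a quadratic Lyapunov function or a constant overshoot factor requires at least $cR^{(2N-1)k/(k+1)}$ samples.

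Finally, let $\dot x_1=-x_1+\sin x_2$, $\dot x_2=u$, and $M>1$. The linearization is controllable, and $u=-x_2$ is globally exponentially stabilizing. However, the drift is bounded on the $x_2$-axis, so $d=1$. Theorem 17 gives $S(R)=\Theta(R^{k/(k+1)})$.

## 8. Conclusion

Under a bound on higher-order derivatives, a guarantee of stability can require far fewer data than identification. For the plants of Assumption 13, the number of samples is bounded independently of the region exactly when the plant is small-time approximately controllable. If such a plant is exponentially controllable, the exponent of the sample complexity is set by the number of unactuated directions when the overshoot factor is a large constant. Without this restriction, it is set by the defect, provided that the drift is odd up to a bounded term.

Three questions remain open: the exact order when fast directions are one-sided, a necessary condition for drifts that are not globally Lipschitz, and the optimal trade-off between overshoot and data between the two extremes treated here.
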